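\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Regret}}

\title{A Short Proof of the Convergence Guarantee for\\
Off-Policy Adversarial Imitation Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Off-policy \emph{Adversarial Imitation Learning (AIL)} trains its reward function on
trajectories from several recent policies, without importance weights. Chen, Giammarino,
Queeney and Paschalidis gave a regret bound for such an algorithm. We give a short,
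self-contained proof of their main theorem, for the same algorithm and step sizes.
Distribution shift is controlled by a pointwise comparison of trajectory probabilities.
Sample reuse is controlled by moving the reward iterate back to the start of the replay
window. The only tail bound needed is Azuma's inequality for vectors. The proof also
improves the error due to replaying $N$ policies from $\tilde O(H^2A(N-1)\sqrt K)$ to
$\tilde O((H^2+H\sqrt A)(N-1)\sqrt K)$, where $H$ is the horizon, $A$ the number of
actions and $K$ the number of updates.
\end{abstract}

\section{Introduction}

In \emph{Adversarial Imitation Learning (AIL)} \citep{ho}, a reward function is trained
to separate an agent from an expert, and the agent is trained on that reward. Practical
methods save interactions by drawing the agent's side of the reward gradient from a
replay buffer. \citet{chen} analyze a tabular algorithm of this kind whose buffer holds
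the data of the last $N$ policies. Their main theorem shows that replay adds a term of
order $(N-1)\sqrt K$ to the regret over $K$ updates.

Replay creates two difficulties. Old trajectories have the wrong distribution, and they
have already influenced the current reward. The existing proof treats distribution shift
through a total variation bound for consecutive policies and a recursion for state
distributions. For the sampling error, it represents the buffer by a single policy and
appeals to a uniform concentration lemma of \citet{liu}. It imports the policy regret
from \citet{shani22}. We ask: \emph{can the theorem be read off directly from the two
update rules?} We show that it can, with the following contributions.

\begin{enumerate}
\item We bound the distribution shift in one step. A policy update shrinks the
probability of any trajectory by at most a fixed factor, so no recursion over the
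horizon is needed.
\item We bound the sampling error without representing the buffer by a policy. Across a
window, the reward moves by order $\eta N$, where $\eta$ is its step size, while the
averaged noise has size of order $1/\sqrt N$. Replacing the reward by its value before
the window therefore costs order $\eta\sqrt N$ per round, and what remains is a
martingale.
\item We obtain the full theorem, with explicit constants and a better dependence on
$A$. The policy regret and the vector Azuma inequality are proved here as well.
\end{enumerate}

\section{Related Work}

Regret bounds for on-policy AIL were obtained by \citet{shani22} for tabular models and
by \citet{liu} for linear models. The split into policy regret and reward regret comes
from this line of work. \citet{xu} and \citet{li} treat general function approximation,
and \citet{zhou} obtain fast rates for a regularized objective; these results concern
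different algorithms. Replay in the reward update was popularized by \citet{kostrikov}.
The closest work is \citet{chen}. The algorithm, the theorem, and the insight that
slowly moving policies make replay safe are all theirs. We know of no other proof of
their theorem.

A second line of work studies exponential weights in Markov decision processes with
changing rewards \citep{evendar}. Our proof of the policy regret is a condensed form of
the argument of \citet{cai} and \citet{shani20}, with the visit counting of
\citet{jaksch}. We claim no novelty for it. Multiplicative stability of exponential
weights is a familiar tool for delayed feedback \citep{cesa}, and the passage from a
pointwise bound on policies to one on whole trajectories is in the spirit of
\citet{kakade}. We use these ideas where \citet{chen} adapt the perturbation bound of
\citet{achiam}.

Finally, the telescoping analysis of projected gradient steps is standard
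\citep{zinkevich}, and so is shifting an iterate in time to decouple it from dependent
noise \citep{duchi}. The usual price of the shift is linear in its length, which would
be too large here. Our argument pays only the square root, because the noise in a replay
gradient is already an average over the window.

\section{Preliminaries}

We write $[K]=\{1,\dots,K\}$ and use $\|\cdot\|$ for the Euclidean norm. Inequalities
between vectors are coordinatewise. The notation $\tilde O$ suppresses constants and
logarithmic factors.

\paragraph{Reinforcement learning.}
Consider an episodic Markov decision process with $S$ states, $A\ge2$ actions, horizon
$H$, initial distribution $\nu_1$ and unknown transitions $P_h(\cdot\mid s,a)$. (For
$A=1$ the regret below is zero.) Put $P_hV(s,a)=\sum_{s'}P_h(s'\mid s,a)V(s')$. A policy
$\pi=(\pi_h)_{h\in[H]}$ has visitation vector $d^\pi\in\mathbb R^{HSA}$, where
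$d^\pi_h(s,a)$ is the probability that $(s_h,a_h)=(s,a)$. Its expected return under a
reward $\mu$ is $\ip{\mu}{d^\pi}$. A true or empirical visitation vector consists of $H$
probability distributions. Hence any two such vectors satisfy
\begin{equation}\label{eq:size}
\|d-d'\|\le\sqrt{2H},\qquad |\ip{v}{d-d'}|\le H\quad\text{for all }v\in[0,1]^{HSA}.
\end{equation}

\paragraph{Adversarial imitation learning.}
The reward class $\mathcal R$ is a nonempty closed convex subset of $[0,1]^{HSA}$. As in
\citet{chen}, expert data are unlimited, so the visitation vector $d^E$ of the expert
policy is known. The agent runs Algorithm~\ref{alg}, whose updates are specified in
Section~\ref{sec:results}. We abbreviate $d^k=d^{\pi^k}$.

\begin{algorithm}[ht]
\caption{Off-Policy AIL \citep{chen}}\label{alg}
\begin{algorithmic}
\State Let $\pi^1$ be the uniform policy and fix any $\mu^0\in\mathcal R$.
\For{$k=1,\dots,K$}
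\State Run $\pi^k$ for $B$ episodes; let $\hat d^k$ be the empirical visitation vector
of this batch.
\State Compute $\mu^k$ by the reward update \eqref{eq:reward}.
\State Compute $\pi^{k+1}$ by the policy update \eqref{eq:Q}--\eqref{eq:policy}.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{definition}[AIL Regret; \citealp{shani22}]
$\Reg_{\mathrm{AIL}}=\sup_{\mu\in\mathcal R}\sum_{k=1}^K\ip{\mu}{d^E-d^k}$.
\end{definition}

Adding and subtracting $\mu^k$ gives
\begin{equation}\label{eq:split}
\Reg_{\mathrm{AIL}}
=\underbrace{\sum_{k=1}^K\ip{\mu^k}{d^E-d^k}}_{\Reg_\pi}
+\underbrace{\sup_{\mu\in\mathcal R}\sum_{k=1}^K\ip{\mu-\mu^k}{d^E-d^k}}_{\Reg_\mu}.
\end{equation}

Every probabilistic estimate below is an instance of one inequality.

\begin{lemma}[Vector Azuma inequality; \citealp{pinelis}]\label{lem:azuma}
Let $X_1,\dots,X_n$ be martingale differences in a Euclidean space, with $\|X_i\|\le c$.
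For every $\iota>0$, we have $\|\sum_iX_i\|\le c\sqrt{n\iota}$ with probability at least
$1-2e^{-\iota/2}$.
\end{lemma}

Throughout, we fix $\delta\in(0,1)$ and set
\begin{equation}\label{eq:params}
\sigma=\sqrt{\frac{2\log A}{H^2K}},\qquad \eta=\sqrt{\frac{SA}{K}},\qquad
\iota=2\log\frac{12HSABK}{\delta}.
\end{equation}
By a union bound, up to $3HSABK$ applications of Lemma~\ref{lem:azuma} with this $\iota$
hold together with probability at least $1-\delta/2$.

\section{Off-Policy Adversarial Imitation Learning}\label{sec:results}

We bound the two parts of \eqref{eq:split} in turn and then add them. Proofs of the
intermediate results are in Appendix~\ref{app}.

\subsection{Convergent Off-Policy AIL}

\paragraph{Policy updates.}
Let $n^k_h(s,a)$ count the visits to $(h,s,a)$ in the data available at round $k$. These
data may include or exclude batch $k$; the proof is the same. Let $\hat P^k_h$ be the
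corresponding empirical transition kernel, taken to be uniform where the count is zero.
With the usual tabular bonus $b^k_h=H\sqrt{S\iota/\max\{n^k_h,1\}}$ and
$\hat V^k_{H+1}=0$, the algorithm computes
\begin{equation}\label{eq:Q}
\hat Q^k_h=\min\{\mu^k_h+b^k_h+\hat P^k_h\hat V^k_{h+1},\,H-h+1\},\qquad
\hat V^k_h(s)=\sum_a\pi^k_h(a\mid s)\hat Q^k_h(s,a).
\end{equation}
It then takes the mirror descent step
\begin{equation}\label{eq:policy}
\pi^{k+1}_h(a\mid s)=\frac{\pi^k_h(a\mid s)\,e^{\sigma\hat Q^k_h(s,a)}}{Z^k_h(s)},\qquad
Z^k_h(s)=\sum_a\pi^k_h(a\mid s)\,e^{\sigma\hat Q^k_h(s,a)}.
\end{equation}
Note that $0\le\hat Q^k_h\le H-h+1$. This update has small regret, and it moves slowly.

\begin{lemma}\label{lem:policy}
With probability at least $1-\delta/2$, we have $\Reg_\pi\le7\iota H^2S\sqrt{AK}$.
\end{lemma}

\begin{lemma}\label{lem:shift}
For all $j\le k$, we have $\|d^k-d^j\|_1\le2\sigma H^3(k-j)$.
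\end{lemma}

\paragraph{Reward updates.}
Fix deterministic window lengths $N_k\in[k]$, with average $\bar N=\frac1K\sum_kN_k$.
Replaying the $N$ most recent policies is the case $N_k=\min\{N,k\}$. Round $k$ uses the
batches in the window $W_k=\{k-N_k+1,\dots,k\}$ to take a projected gradient step:
\begin{equation}\label{eq:reward}
\mu^k=\mathrm{Proj}_{\mathcal R}(\mu^{k-1}+\eta g^k),\qquad
g^k=d^E-\frac1{N_k}\sum_{j\in W_k}\hat d^j.
\end{equation}
The on-policy gradient $d^E-d^k$ equals $g^k+\Delta^k+\xi^k$, where
\[
\Delta^k=\frac1{N_k}\sum_{j\in W_k}(d^j-d^k),\qquad
\xi^k=\frac1{N_k}\sum_{j\in W_k}(\hat d^j-d^j)
\]
are the distribution shift and the sampling noise. The reward $\mu^k$ depends on the
noise in $\xi^k$, but $\mu^{k-N_k}$ was fixed before any batch in $W_k$ was drawn. We
therefore write
\begin{equation}\label{eq:key}
\ip{\mu-\mu^k}{d^E-d^k}
=\underbrace{\ip{\mu-\mu^k}{g^k}}_{\textit{gradient step}}
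+\underbrace{\ip{\mu-\mu^k}{\Delta^k}}_{\textit{distribution shift}}
+\underbrace{\ip{\mu^{k-N_k}-\mu^k}{\xi^k}}_{\textit{sample reuse}}
+\underbrace{\ip{\mu-\mu^{k-N_k}}{\xi^k}}_{\textit{martingale}}.
\end{equation}
Each term takes a few lines to bound, and together they give the following result.

\begin{theorem}\label{thm:reward}
With probability at least $1-\delta/2$,
\[
\Reg_\mu\le5\iota^{3/2}H\sqrt{SAK\bar N}+H^2(\bar N-1)\sqrt{2K\log A}.
\]
\end{theorem}

\paragraph{Main result.}
The bound \eqref{eq:chen} below is Theorem~4.5 of \citet{chen}.

\begin{theorem}\label{thm:main}
With the parameters \eqref{eq:params}, Algorithm~\ref{alg} satisfies, with probability
at least $1-\delta$,
\begin{equation}\label{eq:main}
\Reg_{\mathrm{AIL}}\le
12\iota^{3/2}\Big(H^2S\sqrt{AK}+(H^2+H\sqrt A)(\bar N-1)\sqrt K\Big).
\end{equation}
In particular, if the $N$ most recent policies are replayed, then
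\begin{equation}\label{eq:chen}
\Reg_{\mathrm{AIL}}\le\tilde O\Big(\sqrt{H^4S^2AK}+\sqrt{H^2SAK}
+\sqrt{H^4A^2(N-1)^2K}+\sqrt{H^3SAK/(BN)}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Insert Lemma~\ref{lem:policy} and Theorem~\ref{thm:reward} into \eqref{eq:split}, and
use $\sqrt{S\bar N}\le\max\{S,\bar N\}\le S+(\bar N-1)$ and $2\log A\le\iota$. This
gives \eqref{eq:main}. Since $\bar N\le N$ and $H^2+H\sqrt A\le2H^2A$, the first and
third terms of \eqref{eq:chen} already dominate \eqref{eq:main}.
\end{proof}

The convergence condition of \citet{chen} also follows, with no logarithmic loss.

\begin{proposition}
Fix $H,S,A,B,\delta$. If $\bar N=o(\sqrt K)$, then with probability at least $1-\delta$
the regret is at most a deterministic quantity that is $o(K)$.
\end{proposition}

\begin{proof}
The last term in Theorem~\ref{thm:reward} is $o(K)$. The other term there and the bound
in Lemma~\ref{lem:policy} are $\tilde O(K^{3/4})$.
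\end{proof}

\paragraph{Remark.}
The order of the bound does not depend on our conventions.
\begin{enumerate}
\item \citet{chen} number policies from zero, so their regret is summed over our
$\pi^2,\dots,\pi^{K+1}$. By \eqref{eq:size}, this changes it by at most $H$.
\item They refer to earlier work for the bonus. Any bonus between $b^k$ and $Cb^k$ is
allowed: it replaces $2b^k$ by $(C+1)b^k$ in \eqref{eq:optimism}.
\item Exact mixture gradients are covered by taking $\hat d^j=d^j$ in \eqref{eq:reward}.
\item One may use $\mu^{k-1}$ in \eqref{eq:Q}, so that the players move simultaneously.
The proof of Lemma~\ref{lem:policy} applies to any rewards in $[0,1]^{HSA}$, and the
extra cost is $\sum_k\ip{\mu^k-\mu^{k-1}}{d^E-d^k}\le2\eta HK=2H\sqrt{SAK}$.
\end{enumerate}

\subsection{Sample Reuse in Off-Policy AIL}

We now compare the two proofs. Lemma~\ref{lem:shift} does the work of Lemma~4.2 and
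Theorem~4.3 of \citet{chen}, and it avoids the sum over actions that produces their
factor $A$. The last two terms of \eqref{eq:key} replace their Theorem~4.8 and
Corollary~4.9, which identify a mixture of visitation distributions with a policy, and
the concentration lemma they take from \citet{liu}. Uniformity over $\mathcal R$ costs
only a Cauchy--Schwarz inequality. Pairing each policy with the reward on which it is
evaluated also removes the squared-gradient term from the projection argument.

The sample reuse term settles a point that the single-policy representation leaves open.
That representation identifies the mixture distribution, but replayed trajectories
remain correlated with the rewards trained on them. The errors of successive rounds
therefore need not be martingale differences. We pay $\tilde O(H\sqrt{SAKN})$ for this
dependence. The square root matters: the trivial estimate $\|\xi^k\|\le\sqrt{2H}$ would
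give order $HN\sqrt{SAK}$, which exceeds \eqref{eq:chen} when $S\gg H^2A$ and
$N\gg H\sqrt S$.

We do not show that the estimation error decreases like $1/\sqrt{BN}$. The main theorem
does not require this, since the last term of \eqref{eq:chen} never exceeds the first.
Accordingly, we make no claim about the separate bound on the reward regret in
Theorem~4.4 of \citet{chen}, or about the optimal window length derived from it.

\section{Conclusion}

The regret bound for tabular off-policy AIL follows from the standard on-policy
arguments and two observations. Trajectory probabilities shrink slowly under exponential
weights, and the reward can be moved back across a replay window at a cost proportional
to the square root of the window length. The first observation is the one that restricts
the window to $o(\sqrt K)$ policies. A guarantee for longer windows along these lines
would need a better bound on the distribution shift term of \eqref{eq:key}.

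\begin{thebibliography}{99}\small

\bibitem[Achiam et~al.(2017)]{achiam}
J.~Achiam, D.~Held, A.~Tamar, and P.~Abbeel.
Constrained policy optimization. \emph{ICML}, 2017.

\bibitem[Cai et~al.(2020)]{cai}
Q.~Cai, Z.~Yang, C.~Jin, and Z.~Wang.
Provably efficient exploration in policy optimization. \emph{ICML}, 2020.

\bibitem[Cesa-Bianchi et~al.(2016)]{cesa}
N.~Cesa-Bianchi, C.~Gentile, Y.~Mansour, and A.~Minora.
Delay and cooperation in nonstochastic bandits. \emph{COLT}, 2016.

\bibitem[Chen et~al.(2024)]{chen}
Y.~Chen, V.~Giammarino, J.~Queeney, and I.~Ch.~Paschalidis.
Provably efficient off-policy adversarial imitation learning with convergence
guarantees. arXiv:2405.16668, 2024. Statement numbers refer to the version in
\emph{Transactions on Machine Learning Research}, 2026.

\bibitem[Duchi et~al.(2012)]{duchi}
J.~C.~Duchi, A.~Agarwal, M.~Johansson, and M.~I.~Jordan.
Ergodic mirror descent. \emph{SIAM Journal on Optimization}, 22(4), 2012.

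\bibitem[Even-Dar et~al.(2009)]{evendar}
E.~Even-Dar, S.~M.~Kakade, and Y.~Mansour.
Online Markov decision processes. \emph{Mathematics of Operations Research}, 34(3), 2009.

\bibitem[Ho and Ermon(2016)]{ho}
J.~Ho and S.~Ermon. Generative adversarial imitation learning. \emph{NeurIPS}, 2016.

\bibitem[Jaksch et~al.(2010)]{jaksch}
T.~Jaksch, R.~Ortner, and P.~Auer.
Near-optimal regret bounds for reinforcement learning. \emph{JMLR}, 11, 2010.

\bibitem[Kakade and Langford(2002)]{kakade}
S.~Kakade and J.~Langford.
Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.

\bibitem[Kostrikov et~al.(2019)]{kostrikov}
I.~Kostrikov, K.~K.~Agrawal, D.~Dwibedi, S.~Levine, and J.~Tompson.
Discriminator-actor-critic: Addressing sample inefficiency and reward bias in
adversarial imitation learning. \emph{ICLR}, 2019.

\bibitem[Li et~al.(2026)]{li}
S.~Li, D.~Zhou, and W.~Zhang.
Near-optimal second-order guarantees for model-based adversarial imitation learning.
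\emph{ICLR}, 2026. arXiv:2510.09487.

\bibitem[Liu et~al.(2022)]{liu}
Z.~Liu, Y.~Zhang, Z.~Fu, Z.~Yang, and Z.~Wang.
Learning from demonstration: Provably efficient adversarial policy imitation with linear
function approximation. \emph{ICML}, 2022. See also arXiv:2108.08765.

\bibitem[Pinelis(1994)]{pinelis}
I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces.
\emph{Annals of Probability}, 22(4):1679--1706, 1994.

\bibitem[Shani et~al.(2020)]{shani20}
L.~Shani, Y.~Efroni, A.~Rosenberg, and S.~Mannor.
Optimistic policy optimization with bandit feedback. \emph{ICML}, 2020.

\bibitem[Shani et~al.(2022)]{shani22}
L.~Shani, T.~Zahavy, and S.~Mannor.
Online apprenticeship learning. \emph{AAAI}, 2022. arXiv:2102.06924.

\bibitem[Xu et~al.(2024)]{xu}
T.~Xu, Z.~Zhang, R.~Chen, Y.~Sun, and Y.~Yu.
Provably and practically efficient adversarial imitation learning with general function
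approximation. arXiv:2411.00610, 2024.

\bibitem[Zhou et~al.(2026)]{zhou}
H.~Zhou, S.~Li, A.~Braverman, and W.~Zhang.
Provable benefits of regularization: Fast rates for adversarial imitation learning.
arXiv:2609.35698, 2026.

\bibitem[Zinkevich(2003)]{zinkevich}
M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent.
\emph{ICML}, 2003.

\end{thebibliography}

\appendix
\section{Proofs of Theorems and Lemmas}\label{app}

The first two proofs are standard and are included to make the paper self-contained. The
whole off-policy argument is in Sections~\ref{app:shift} and~\ref{app:reward}. We write
$\mathcal F_k$ for the $\sigma$-field generated by the first $k$ batches. Thus $\mu^k$
and $\pi^{k+1}$ are $\mathcal F_k$-measurable, and
$\E[\hat d^k\mid\mathcal F_{k-1}]=d^k$.

\subsection{Proof of Lemma~\ref{lem:azuma}}

\begin{proof}
We use the hyperbolic cosine, as in \citet{pinelis}. Let $x$ be fixed and let $X$ have
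mean zero and $\|X\|\le c$. Then $\|x+X\|^2\le U:=\|x\|^2+2\ip{x}{X}+c^2$. The variable
$U$ lies between $(\|x\|-c)^2$ and $(\|x\|+c)^2$, and its mean is their midpoint. The
function $u\mapsto\cosh(\lambda\sqrt u)$ is increasing and convex on $[0,\infty)$, as
its power series shows. Hence
\[
\E\cosh(\lambda\|x+X\|)
\le\tfrac12\cosh\big(\lambda(\|x\|-c)\big)+\tfrac12\cosh\big(\lambda(\|x\|+c)\big)
=\cosh(\lambda\|x\|)\cosh(\lambda c).
\]
Applying this conditionally $n$ times gives
$\E\cosh(\lambda\|\sum_iX_i\|)\le e^{n\lambda^2c^2/2}$. Now use Markov's inequality with
$\lambda=\sqrt{\iota/n}/c$ and $\cosh\iota\ge e^\iota/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:policy}}

\begin{proof}
Let $e^k_h=\hat Q^k_h-\mu^k_h-P_h\hat V^k_{h+1}$, and regard $\hat V^k$ as a vector that
is constant in $a$. For any policy $\pi$,
\[
\ip{\mu^k+e^k}{d^\pi}
=\E_\pi\sum_{h=1}^H\big[\hat Q^k_h(s_h,a_h)-\hat V^k_{h+1}(s_{h+1})\big]
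=\E_{\nu_1}\hat V^k_1(s_1)+\ip{\hat Q^k-\hat V^k}{d^\pi}.
\]
The last inner product vanishes for $\pi=\pi^k$. Subtracting this case from that of the
expert gives
\begin{equation}\label{eq:value}
\Reg_\pi=\sum_k\ip{\hat Q^k-\hat V^k}{d^E}+\sum_k\ip{e^k}{d^k-d^E}.
\end{equation}

\emph{Exponential weights.}
Hoeffding's lemma states that $\log\E e^{\sigma Y}\le\sigma\E Y+\sigma^2H^2/8$ for
$Y\in[0,H]$. Applied to $Z^k$ in \eqref{eq:policy}, it gives
$\sigma(\hat Q^k-\hat V^k)\le\log(\pi^{k+1}/\pi^k)+\sigma^2H^2/8$ in each coordinate.
The logarithms telescope and $\pi^1=1/A$, so
\[
\sum_k(\hat Q^k-\hat V^k)\le\frac{\log A}{\sigma}+\frac{\sigma H^2K}{8}\le H\sqrt{K\log A}.
\]
Since $d^E$ has total mass $H$, the first sum in \eqref{eq:value} is at most
$H^2\sqrt{K\log A}$.

\emph{Optimism.}
Realize the transitions by giving each triple $(h,s,a)$ its own list of $BK$ independent
draws from $P_h(\cdot\mid s,a)$, the $i$th visit using the $i$th draw. Apply
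Lemma~\ref{lem:azuma} to each triple and each $n\in[BK]$. It shows that the empirical
distribution of the first $n$ draws is within Euclidean distance $\sqrt{2\iota/n}$ of
$P_h(\cdot\mid s,a)$. Every $V\in[0,H]^S$ is within distance $H\sqrt S/2$ of a constant
vector, so $|(\hat P^k_h-P_h)V|\le b^k_h$ for all such $V$ at once. This also holds where
the count is zero, since there $b^k_h\ge H$. Both entries of the minimum in \eqref{eq:Q}
are therefore at least $\mu^k_h+P_h\hat V^k_{h+1}$, and the first exceeds it by at most
$2b^k_h$. Thus
\begin{equation}\label{eq:optimism}
0\le e^k\le2b^k,
\end{equation}
and the second sum in \eqref{eq:value} is at most $2\sum_k\ip{b^k}{d^k}$.

\emph{Counting visits.}
Let $z^k$ be the $0$--$1$ visitation vector of the first trajectory in batch $k$, and put
$c^k=\max\{\sum_{j<k}z^j,1\}^{-1/2}$ coordinatewise. Then $c^k\in[0,1]^{HSA}$ is
$\mathcal F_{k-1}$-measurable and $b^k\le H\sqrt{S\iota}\,c^k$. A triple visited $m$
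times by these $K$ trajectories contributes
$\sum_{i=0}^{m-1}\max\{i,1\}^{-1/2}\le2\sqrt m$ to $\sum_k\ip{c^k}{z^k}$. There are $HK$
visits among $HSA$ triples. By Cauchy--Schwarz, \eqref{eq:size} and one more application
of Lemma~\ref{lem:azuma},
\[
\sum_k\ip{c^k}{d^k}=\sum_k\ip{c^k}{z^k}+\sum_k\ip{c^k}{d^k-z^k}
\le2H\sqrt{SAK}+H\sqrt{K\iota}.
\]
We have applied Lemma~\ref{lem:azuma} $HSABK+1$ times. So, with probability at least
$1-\delta/2$,
\[
\Reg_\pi\le H^2\sqrt{K\log A}+2H\sqrt{S\iota}\,\big(2H\sqrt{SAK}+H\sqrt{K\iota}\big)
\le7\iota H^2S\sqrt{AK}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:shift}}\label{app:shift}

\begin{proof}
Since $0\le\hat Q^i\le H$, the update \eqref{eq:policy} gives
$\pi^{i+1}\ge e^{-\sigma H}\pi^i$. The probability of a trajectory is a product of $H$
policy factors and of factors that do not depend on the policy. Summing over
trajectories, we get $d^k\ge e^{-\sigma H^2(k-j)}d^j$, and so
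$d^j-d^k\le\sigma H^2(k-j)\,d^j$. Both $d^j$ and $d^k$ have mass $H$. Hence
$\|d^j-d^k\|_1$ is twice the mass of the positive part of $d^j-d^k$, and is at most
$2\sigma H^3(k-j)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reward}}\label{app:reward}

\begin{proof}
We sum each term of \eqref{eq:key} over $k$. The vectors $\epsilon^j=\hat d^j-d^j$ are
martingale differences, and $\|\epsilon^j\|,\|g^k\|\le\sqrt{2H}$ by \eqref{eq:size}.

\emph{Gradient step.}
The optimality condition for the projection in \eqref{eq:reward} gives
\[
\eta\ip{\mu-\mu^k}{g^k}\le\ip{\mu-\mu^k}{\mu^k-\mu^{k-1}}
\le\tfrac12\|\mu-\mu^{k-1}\|^2-\tfrac12\|\mu-\mu^k\|^2.
\]
These terms therefore sum to at most $HSA/(2\eta)=\frac12H\sqrt{SAK}$.

\emph{Distribution shift.}
The average of $k-j$ over $j\in W_k$ is $(N_k-1)/2$, so Lemma~\ref{lem:shift} gives
$\|\Delta^k\|_1\le\sigma H^3(N_k-1)$. Since $\|\mu-\mu^k\|_\infty\le1$, these terms sum
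to at most $\sigma H^3K(\bar N-1)=H^2(\bar N-1)\sqrt{2K\log A}$.

\emph{Sample reuse.}
Projection is nonexpansive, so $\|\mu^{k-N_k}-\mu^k\|\le\eta N_k\sqrt{2H}$.
Lemma~\ref{lem:azuma}, applied to each window, gives $\|\xi^k\|\le\sqrt{2H\iota/N_k}$.
By Cauchy--Schwarz, these terms sum to at most
\[
2\eta H\sqrt\iota\sum_k\sqrt{N_k}\le2H\sqrt{\iota SAK\bar N}.
\]

\emph{Martingale.}
Collecting the coefficient of each $\epsilon^j$, we have
\[
\sum_k\ip{\mu-\mu^{k-N_k}}{\xi^k}
=\Big\langle\mu,\sum_jw_j\epsilon^j\Big\rangle-\sum_j\ip{v^j}{\epsilon^j},
\qquad w_j=\sum_{k:\,j\in W_k}\frac1{N_k},\quad
v^j=\sum_{k:\,j\in W_k}\frac{\mu^{k-N_k}}{N_k}.
\]
If $j\in W_k$, then $k-N_k\le j-1$, so $v^j$ is $\mathcal F_{j-1}$-measurable. The same
inequality reads $N_k\ge k-j+1$, so the deterministic weight $w_j$ is at most
$1+\log K\le\iota$, and $v^j\in[0,\iota]^{HSA}$. Hence $w_j\epsilon^j$ and
$\ip{v^j}{\epsilon^j}$ are martingale differences, of size at most $\iota\sqrt{2H}$ and
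$\iota H$ respectively. Apply Lemma~\ref{lem:azuma} to both. Since
$\|\mu\|\le\sqrt{HSA}$, the displayed sum is at most
\[
\sqrt{HSA}\cdot\iota\sqrt{2HK\iota}+\iota H\sqrt{K\iota}
\le(\sqrt2+1)\,\iota^{3/2}H\sqrt{SAK}.
\]

We have applied Lemma~\ref{lem:azuma} $K+2$ times, to sums that do not involve $\mu$. So,
with probability at least $1-\delta/2$, the four bounds hold for every $\mu\in\mathcal R$.
Adding them proves the theorem, because $\frac12+2+(\sqrt2+1)\le5$.
\end{proof}

\end{document}
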